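# Sharp adaptation for inverse problems over ellipsoids of unknown orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inverse problems with Gaussian noise and polynomially decreasing singular values, when the solution lies in an ellipsoid whose axes are unknown in direction as well as in length. Cavalier and Tsybakov (2002) attained the exact minimax constant adaptively when the axes are the singular vectors, taken in a known order. We allow any Hilbert norm equivalent to such a smoothness norm. For convex families of Sobolev norms containing the diagonal one, we prove that uniform sharp adaptation is possible if and only if the quadratic forms of the family satisfy a one-sided uniform law of large numbers. The loss of efficiency is bounded above and below by powers of the defect in this law. The estimator minimizes a penalized unbiased risk estimate over recentred linear minimax rules. Applications include deconvolution over Sobolev classes with an unknown measurable weight and elliptic problems on manifolds.

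*Key words:* adaptive estimation, statistical inverse problems, exact minimax constants, oracle inequalities, Gaussian chaos.

## 1. Introduction

Let $A$ be a known injective linear operator on a separable real Hilbert space. We wish to recover $f$ from
$$Y=Af+\varepsilon\xi ,$$
where $\xi$ is Gaussian white noise and $0<\varepsilon<1$. Suppose that $A^*A$ has an orthonormal eigenbasis $\{\phi_k\}$ with eigenvalues $b_k^2$, and write $\theta_k=(f,\phi_k)$. The singular value decomposition (SVD) turns the data into
$$\bar y_k=\theta_k+\sigma_k\xi_k,\qquad \sigma_k=\varepsilon/b_k,\qquad k=1,2,\dots,\tag{1.1}$$
with independent standard normal $\xi_k$. We assume throughout:

**(B)** *$b_{\min}k^{-\beta}\le b_k\le b_{\max}k^{-\beta}$ for some $\beta\ge0$ and $b_{\min},b_{\max}>0$.*

For $\Theta\subset\ell_2$ let $r_\varepsilon(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbf E_\theta\|\hat\theta-\theta\|^2$. The main theorem of Cavalier and Tsybakov (2002, Theorem 2) assumes $b_k\sim b_*k^{-\beta}$. It gives one estimator with maximal risk $r_\varepsilon(\Theta)(1+o(1))$ on each ellipsoid
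$$\Theta=\Big\{\theta:\sum_k a_k^2\theta_k^2\le1\Big\},\qquad 0\le a_1\le a_2\le\dots,\quad a_k\to\infty,\tag{1.2}$$
subject to a mild lower bound on $r_\varepsilon(\Theta)/\varepsilon^2$. (We absorb the radius into $a$.) The lengths of the axes are unknown in (1.2), but their directions and their order are known. This excludes, for instance, a Sobolev class whose norm contains a spatial weight.

The purpose of this paper is to determine how much of that knowledge is needed. Let $D_a=\operatorname{diag}(a_k)$ with $a_k>0$. For $\kappa\geq 1$, let $\mathcal S_\kappa$ be the set of symmetric operators (or matrices) with $\kappa^{-1}I\preceq M\preceq\kappa I$. Put
$$\Theta(a,M)=\{\theta:(M^{-1}D_a\theta,D_a\theta)\le1\},\qquad r_\varepsilon(a,M)=r_\varepsilon(\Theta(a,M)).$$
As $\kappa$ and $M$ vary, these are the unit balls of all Hilbert norms equivalent to $\|D_a\theta\|$. The case $M=I$ is (1.2).

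For a bounded set $\mathcal U$ of symmetric $n\times n$ matrices and $g\sim\mathcal N(0,I_n)$, define
$$W(\mathcal U)=\mathbf E\sup_{U\in\mathcal U}\{(Ug,g)-\operatorname{tr}U\}.$$
Let $M_n$ be the upper left $n\times n$ corner of $M$. For a non-empty family $\mathcal M\subset\mathcal S_\kappa$, let $\mathcal M_n=\{M_n:M\in\mathcal M\}$ and
$$w(\mathcal M)=\limsup_{n\to\infty}W(\mathcal M_n)/n .$$

Our main result, contained in Theorems 2 and 3, is the following. Suppose that $a_k\asymp k^\alpha$ is non-decreasing and that $\mathcal M$ is star-shaped about $I$. Then, with $w=w(\mathcal M)$,
$$1+c\,w^{4\alpha+8\beta+2}\le\limsup_{\varepsilon\to0}\ \inf_{\hat\theta}\sup_{M\in\mathcal M}\sup_{\theta\in\Theta(a,M)}\frac{\mathbf E_\theta\|\hat\theta-\theta\|^2}{r_\varepsilon(a,M)}\le1+C\,w^{\frac{\alpha}{8(\alpha+2\beta+1)}}.\tag{1.3}$$
Thus sharp adaptation is possible exactly when $w(\mathcal M)=0$, a condition that involves neither $\alpha$ nor $\beta$. The upper bound does not need star-shapedness. It is attained by an estimator that does not know $a$ and is also sharp on every ellipsoid (1.2).

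Exact minimax constants on ellipsoids are due to Pinsker (1980), and their adaptive attainment in the direct model to Efroimovich and Pinsker (1984). For inverse problems, the theory has been extended to finite families of filters and anisotropic classes [Cavalier, Golubev, Picard and Tsybakov (2002)], to exponentially decreasing $b_k$ [Cavalier, Golubev, Lepski and Tsybakov (2004)] and to ordered filters with general spectra [Golubev (2010)]. The ellipsoids in these papers are diagonal in the SVD basis. Matsuda (2022) obtains sharp adaptation in a vector-valued direct model where the loss and the ellipsoid involve an arbitrary matrix of fixed size.

For a *known* non-diagonal ellipsoid, linear estimators are minimax up to logarithmic or constant factors in great generality [Juditsky and Nemirovski (2018), Pathak, Wainwright and Xiao (2024)]. There are also oracle inequalities for lists of linear or affine estimators [Bechar (2009), Dalalyan and Salmon (2012), Bellec (2018)]. They do not say when a short enough list exists, nor when adaptation is impossible. To our knowledge, (1.3) is the first necessary and sufficient condition for sharp adaptation to the orientation of an ellipsoid. Its main ingredient is a covering theorem for unions of ellipsoids (Proposition 2).

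## 2. Linear minimax estimates on non-diagonal ellipsoids

Let $P_n$ be the projection onto the first $n$ coordinates, whose span we identify with $\mathbb R^n$. Write $\Sigma=\operatorname{diag}(\sigma_k^2)$. We keep the symbols $\Sigma$ and $D_a$ for restrictions to $\mathbb R^n$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. The conditions on $a$ are as follows.

**(A1)** *$a$ is positive and non-decreasing, and $a_l/a_k\ge c_a(l/k)^\alpha$ for all $l\ge k$, with some $\alpha,c_a>0$.*

**(A2)** *$\log a_k=o(k)$.*

**(A3)** *$a$ is non-decreasing, and $a_kk^{-\alpha}$ is bounded away from $0$ and $\infty$ for some $\alpha>0$.*

Condition (A3) implies the other two. Positive constants $c,C$ depend only on $\kappa$ and on the constants in (B) and in (A1) or (A3). With $v_n=\varepsilon^2b_{\min}^{-2}n^{2\beta}$ we have
$$\max_{k\le n}\sigma_k^2\le v_n,\qquad \inf_{k\ge n}\sigma_k^2\ge cv_n,\qquad \sum_{k\le n}\sigma_k^2\ge cnv_n.\tag{2.1}$$

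Let $r^L_\varepsilon$ denote the minimax risk among linear estimators. We recall the result of Pinsker (1980); see also Theorem 1 of Cavalier and Tsybakov (2002). On $\{\sum a_k^2\theta_k^2\le1\}$, where $0\le a_k\to\infty$, the linear minimax estimator is $(\lambda_k\bar y_k)$ with
$$\lambda_k=(1-\mu a_k)_+,\qquad \sum_k\sigma_k^2a_k\lambda_k=\mu ,\tag{2.2}$$
and
$$r_\varepsilon^L=\sum_k\sigma_k^2\lambda_k=\mu^2+\sum_k\sigma_k^2\lambda_k^2=\min_{u>0}\Big\{u^2+\sum_k\sigma_k^2(1-ua_k)_+^2\Big\}.\tag{2.3}$$
If $a$ is monotone and (B) holds, then $r_\varepsilon\sim r^L_\varepsilon$.

Now let $U$ be a positive definite $N\times N$ matrix and $K=D_a^{-1}U^{1/2}$. The linear minimax risk on $\{Ku:\|u\|\le1\}$ is
$$\rho(a,U)=\min_H\big\{\|(I-H)K\|^2+\operatorname{tr}(H\Sigma H^T)\big\}\le Nv_N .$$
Denote the minimizer by $H(a,U)$. The Bayes risk of the prior $\mathcal N(0,S)$ on $\mathbb R^N$ is
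$$\mathcal B(S)=\min_H\operatorname{tr}\{(I-H)S(I-H)^T+H\Sigma H^T\}=\operatorname{tr}\{\Sigma-\Sigma(S+\Sigma)^{-1}\Sigma\}.$$
The minimax theorem gives the known duality [Pilz (1986), Juditsky and Nemirovski (2018)]
$$\rho(a,U)=\max\{\mathcal B(KSK^T):S\succeq0,\ \operatorname{tr}S\le1\}.\tag{2.4}$$
It also shows that $H=H(a,U)$ is the Bayes rule of a maximizing prior. Hence $H\Sigma H^T$ is dominated by the posterior covariance, and
$$H\Sigma H^T\preceq\Sigma\preceq v_NI.\tag{2.5}$$

The function $\mathcal B$ is monotone, and
$$\mathcal B(tS)\le t\mathcal B(S)\quad(t\ge1),\qquad \mathcal B(S)\le\mathcal B(S')+v_N\operatorname{rank}(S-S').\tag{2.6}$$
For the second inequality, note that the difference of the two posterior covariances has the same rank as $S-S'$ and is dominated by $\Sigma$.

Pinsker's asymptotics extend to $\Theta(a,M)$. For $T\ge1$ put
$$N_\varepsilon(T)=\max\{n:\ a_n^2\,nv_n\le T\}.$$
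This tends to infinity as $\varepsilon\to0$.

**Theorem 1.** *Assume (B) and (A1). Fix $\kappa$ and $T\ge1$, and let $N=N_\varepsilon(T)$. For all small $\varepsilon$ and all $M\in\mathcal S_\kappa$, the risk $r=r_\varepsilon(a,M)$ satisfies*
$$Nv_N\le CT^sr,\qquad r\le r_\varepsilon^L(a,M)\le\rho(a,M_N)+\kappa a_{N+1}^{-2}\le\big(1+CT^{(s-1)/2}\big)r,\tag{2.7}$$
*where $s=(2\beta+1)/(2\alpha+2\beta+1)$. In particular, $r^L_\varepsilon(a,M)/r_\varepsilon(a,M)\to1$ and $r_\varepsilon(a,M)/\varepsilon^2\to\infty$, uniformly on $\mathcal S_\kappa$.*

**Lemma 1.** *If $U,V\in\mathcal S_\kappa$ are $N\times N$ and $\|U-V\|_2\le\delta^2\sqrt N$ with $\delta>0$, then $|\rho(a,U)-\rho(a,V)|\le3\kappa^4\delta Nv_N$.*

Both are proved in Section 6. Taking $T=\delta^{-2/(1+s)}$, they give, for $M,M'\in\mathcal S_\kappa$ and $0<\delta\le1$,
$$\limsup_n\frac{\|M_n-M'_n\|_2}{\sqrt n}<\delta^2\ \Longrightarrow\ \limsup_{\varepsilon\to0}\Big|\frac{r_\varepsilon(a,M)}{r_\varepsilon(a,M')}-1\Big|\le C\delta^{\frac{1-s}{1+s}}.\tag{2.8}$$

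## 3. The adaptive estimator and oracle inequalities

Consider a countable list of affine rules
$$\hat\theta_l=z_l+H_lP_{N_l}\bar y\in\mathbb R^{N_l},\qquad H_l\Sigma H_l^T\preceq v_{N_l}I.\tag{3.1}$$
Attach to them penalty levels $\gamma_l$ such that
$$N_l^{-1/4}\le\gamma_l\le1,\qquad \sum_{l:N_l=N}\exp(-\gamma_l^2N)\le2N^2\quad\text{for all }N.\tag{3.2}$$
Following the unbiased risk principle [Mallows (1973), Stein (1981)], let $\tilde\theta$ be the first rule in the list that minimizes
$$\mathcal J_l=\|\hat\theta_l\|^2-2(\hat\theta_l,P_{N_l}\bar y)+2\operatorname{tr}(H_l\Sigma)+\mathrm{pen}_l,$$
where
$$\mathrm{pen}_l=\gamma_l\big(\|\hat\theta_l-P_{N_l}\bar y\|^2+55N_lv_{N_l}\big).$$

**Proposition 1.** *Assume (B), (3.1) and (3.2). For every $\theta\in\ell_2$ the minimum is attained almost surely, and*
$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le\inf_l\Big\{(1+8\gamma_l)\mathbf E_\theta\|\hat\theta_l-\theta\|^2+126\gamma_lN_lv_{N_l}\Big\}+C\varepsilon^2 .$$

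By Theorem 1 the relevant risks are of order $Nv_N$, so we can afford $e^{o(N)}$ rules in dimension $N$. Lemma 1 suggests using the rules $H(a,V)$ with $V$ in a Hilbert–Schmidt net. This alone does not work. A matrix $U$ close to $V$ in that norm may be much larger than $V$ in a few directions, and the signal may lie in those directions. The next result shows that the difficulty can be removed by translating the ellipsoid of $V$, and that few translations are needed.

**Proposition 2.** *Let $\kappa\ge1$ and $\delta=1/m$, with $m$ a positive integer. There is $N_0(\kappa,m)$ such that the following holds for $N\ge N_0(\kappa,m)$. Let $\mathcal U\subset\mathcal S_\kappa$ be a non-empty set of $N\times N$ matrices with*
$$W(\mathcal U)\le\delta^8N/(500\kappa^3).\tag{3.3}$$
*Then there is a set $\mathcal C\subset\mathcal U\times\mathbb R^N$ of at most $\exp(4\kappa^2\delta^2N)$ pairs such that, whenever $U\in\mathcal U$ and $\|U^{-1/2}x\|\le1$, some $(V,z)\in\mathcal C$ satisfies*
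$$\|U-V\|_2\le\delta^2\sqrt N,\qquad \|V^{-1/2}(x-z)\|\le1+6\kappa^4\delta.\tag{3.4}$$

We now specify the list. Fix any finite or countable collection of families $\mathcal M^j\subset\mathcal S_{\kappa_j}$, $j=1,2,\dots$. For each $N$, include the following groups of rules.

**(L1)** *For each integer $1\le m\le N^{1/4}/2$: all rules $(\lambda_k\bar y_k)_{k\le N}$ with non-increasing $\lambda_k\in\{0,1/m,\dots,1\}$. Their level is $\gamma=N^{-1/4}$.*

**(L2)** *For each pair $j,m\le N$ such that Proposition 2 applies to $\mathcal U=\mathcal M^j_N$ with $\kappa=\kappa_j$ and $\delta=1/m$, and such that $\gamma=4\kappa_j\delta$ lies in $[N^{-1/4},1]$: all rules*
$$D_{a'}^{-1}z+H(a',V)\big(P_N\bar y-D_{a'}^{-1}z\big),\tag{3.5}$$
*with level $\gamma$. Here $(V,z)\in\mathcal C$, and $a'$ is any non-decreasing vector with $\log a'_k\in\delta\mathbb Z$ and $|\log a'_k|\le\delta^4N$ for $k\le N$.*

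A group (L1) has at most $(N+1)^m\le e^{\sqrt N}$ members. The number of vectors $a'$ in (L2) is $\binom{N+i}{i}$ with $i\le2\delta^3N$, which is at most $\{e(1+\delta^{-3}/2)\}^{2\delta^3N}\le e^{6\delta^2N}$. So every group has at most $e^{\gamma^2N}$ members, and (3.2) holds. Condition (3.1) follows from (2.5).

From now on, $\tilde\theta$ is the estimator built from this list. It depends on $\varepsilon$, on $b$ and on the families $\mathcal M^j$, but not on $a$.

Let $\Lambda_{mon}$ be the set of non-increasing $\lambda\in\ell_2$ with values in $[0,1]$, and let $R_\varepsilon(\lambda,\theta)=\sum_k\{(1-\lambda_k)^2\theta_k^2+\sigma_k^2\lambda_k^2\}$.

**Corollary 1.** *Under (B), for all $\theta\in\ell_2$ and all integers $m\ge1$,*
$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le(1+C/m)\inf_{\lambda\in\Lambda_{mon}}R_\varepsilon(\lambda,\theta)+Cm^{24\beta+9}\varepsilon^2.$$

Propositions 1 and 2 and Corollary 1 are proved in Section 6.

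*Remark 1.* The list is very large. We use $\tilde\theta$ to establish what is statistically possible and make no claim about computation.

## 4. A criterion for minimax sharp adaptation

Write
$$\mathcal R_\varepsilon(\hat\theta;a,M)=\sup_{\theta\in\Theta(a,M)}\mathbf E_\theta\|\hat\theta-\theta\|^2\big/r_\varepsilon(a,M)\ \ge1 .$$

**Theorem 2.** *Assume (B).*

*(i) On every ellipsoid (1.2), $\sup_{\theta\in\Theta}\mathbf E_\theta\|\tilde\theta-\theta\|^2=r_\varepsilon(\Theta)(1+o(1))$.*

*(ii) For every $a$ satisfying (A1) and (A2), and every $j$,*
$$\limsup_{\varepsilon\to0}\sup_{M\in\mathcal M^j}\mathcal R_\varepsilon(\tilde\theta;a,M)\le1+C\,w(\mathcal M^j)^{\frac{\alpha}{8(\alpha+2\beta+1)}},$$
*where $C$ depends on $j$ only through $\kappa_j$.*

Part (i) is the conclusion of Cavalier and Tsybakov (2002, Theorem 2) under slightly weaker assumptions. The main content is part (ii).

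*Proof.* (i) The weights (2.2) belong to $\Lambda_{mon}$. As $\varepsilon\to0$ we have $\mu\to0$, so $r^L_\varepsilon/\varepsilon^2\to\infty$ by (2.3). Apply Corollary 1, and let first $\varepsilon\to0$ and then $m\to\infty$.

(ii) Write $\kappa=\kappa_j$ and $w=w(\mathcal M^j)$. Suppose that an integer $m\ge4\kappa$ satisfies
$$w<m^{-8}/(500\kappa^3).\tag{4.1}$$
Put $\delta=1/m$, $T=\delta^{-2/(1+s)}$ and $N=N_\varepsilon(T)$. For small $\varepsilon$, the group (L2) indexed by $N,j,m$ is in the list. Define $a'$ by rounding each $\log a_k$ down to $\delta\mathbb Z$. By (A2), this vector is allowed in (L2) for small $\varepsilon$.

Let $M\in\mathcal M^j$ and $\theta\in\Theta(a,M)$. The image of the unit ball under $P_NM^{1/2}$ is the ellipsoid $\{\|M_N^{-1/2}x\|\le1\}$. So Proposition 2 applies to $U=M_N$ and $x=D_aP_N\theta$, and gives a pair $(V,z)$.

Since $\|D_{a'}P_N\theta-x\|\le\delta\sqrt\kappa$, we have $\|V^{-1/2}(D_{a'}P_N\theta-z)\|\le1+C\delta$. The risk of the rule (3.5) at $\theta$ is therefore at most
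$$(1+C\delta)^2\rho(a',V)+\kappa a_{N+1}^{-2}.$$
Next, $D_{a'}^{-1}V^{1/2}=D_a^{-1}V^{1/2}G$, where $G=V^{-1/2}D_aD_{a'}^{-1}V^{1/2}$ has norm at most $1+2\kappa\delta$. Hence $\rho(a',V)\le(1+2\kappa\delta)^2\rho(a,V)$. By Lemma 1, $\rho(a,V)\le\rho(a,M_N)+C\delta Nv_N$. Proposition 1 now gives
$$\mathbf E_\theta\|\tilde\theta-\theta\|^2\le(1+C\delta)\{\rho(a,M_N)+\kappa a_{N+1}^{-2}\}+C\delta Nv_N+C\varepsilon^2 .$$
By Theorem 1, the upper limit in (ii) is at most
$$1+C\delta T^s+CT^{(s-1)/2}\le1+C\delta^{\alpha/(\alpha+2\beta+1)}.$$

If $w=0$, let $m\to\infty$. If $w>0$, take the largest $m$ satisfying (4.1), so that $\delta\le Cw^{1/8}$.

Finally, if no $m\ge4\kappa$ satisfies (4.1), then $w\ge c$ and it suffices to bound $\mathcal R_\varepsilon$ by a constant. This follows from (2.7) and from Corollary 1, applied with $m=1$ to the projection onto the first $N_\varepsilon(1)$ coordinates. $\square$

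Call $\mathcal M$ *star-shaped* if $I+t(M-I)\in\mathcal M$ for all $M\in\mathcal M$ and $0\le t\le1$.

**Theorem 3.** *Assume (B) and (A3), and let $\mathcal M\subset\mathcal S_\kappa$ be star-shaped. Then*
$$\limsup_{\varepsilon\to0}\ \inf_{\hat\theta}\sup_{M\in\mathcal M}\mathcal R_\varepsilon(\hat\theta;a,M)\ge1+c\,w(\mathcal M)^{4\alpha+8\beta+2}.$$
*If $w(\mathcal M)>0$, this remains true when the supremum in $\mathcal R_\varepsilon$ is restricted to finitely supported $\theta$.*

The proof is in Section 6. The two theorems give the criterion.

**Corollary 2.** *Assume (B), and let $\mathcal M\subset\mathcal S_\kappa$ be star-shaped. The following are equivalent.*

*(a) $w(\mathcal M)=0$.*

*(b) A single estimator satisfies $\sup_{M\in\mathcal M}\mathcal R_\varepsilon(\hat\theta;a,M)\to1$ for every $a$ with (A1) and (A2).*

*(c) For some $a$ with (A3), an estimator that may depend on $a$ satisfies $\sup_{M\in\mathcal M}\mathcal R_\varepsilon(\hat\theta;a,M)\to1$.*

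Adding $I$ to a family changes $W(\mathcal M_n)$ by $O(\sqrt n)$, and taking the convex hull does not change it. For an arbitrary $\mathcal M\subset\mathcal S_\kappa$, condition (a) is therefore equivalent to sharp adaptation over the convex hull of $\mathcal M\cup\{I\}$.

We turn to statements for each fixed ellipsoid.

**Corollary 3.** *Assume (B), and let $\mathcal M\subset\bigcup_\kappa\mathcal S_\kappa$ be separable in operator norm. Then one estimator satisfies $\mathcal R_\varepsilon(\tilde\theta;a,M)\to1$ for every $M\in\mathcal M$ and every $a$ with (A1) and (A2).*

*Proof.* A family of diameter $\eta$ in operator norm has $w\le2\eta$. As the $\mathcal M^j$, take the non-empty intersections of the sets $\mathcal S_\kappa$, $\kappa\in\mathbb N$, with balls of rational radius centred in a countable dense subset of $\mathcal M$. Each $M\in\mathcal M$ lies in such families with a fixed $\kappa$ and arbitrarily small $w$. Apply Theorem 2(ii). $\square$

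Some restriction on the family is needed even for fixed diagonal ellipsoids.

**Corollary 4.** *Assume (B) and (A3). For every family of estimators $\hat\theta=\hat\theta_\varepsilon$ there is a diagonal $M$ with entries in $[1,2]$ such that $\limsup_{\varepsilon\to0}\mathcal R_\varepsilon(\hat\theta;a,M)>1$.*

This is proved in the Appendix.

*Remark 2.* The criterion is one-sided. Let $\mathcal M^\pm=\{I\pm uu^T/2:\|u\|\le1\}$. Then $W(\mathcal M_n^+)=\frac12\mathbf E(\|g\|^2-1)_+$, whereas $W(\mathcal M^-_n)\le\frac12$. Sharp adaptation is possible over $\mathcal M^-$ and impossible over $\mathcal M^+$. The sets $\mathcal M_n^+$ and $\mathcal M_n^-$ are isometric in every norm, so no condition on their metric entropy can replace (a).

*Remark 3.* Mimicking the monotone oracle cannot give Theorem 2(ii). Take $a_k=k^\alpha$ and $b_k=k^{-\beta}$. Let $M$ be diagonal, with entry $\kappa$ at perfect squares and $1$ elsewhere. By (2.8), $r_\varepsilon(a,M)\sim r_\varepsilon(a,I)$.

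Move each least favourable variance of $\Theta(a,\kappa I)$ from its index $k$ to the first square $k'\ge k$, and let $\theta_{k'}^2$ be the total arriving at $k'$. The resulting $\theta$ lies in $(1+o(1))\Theta(a,M)$. The move cannot decrease the bias of a monotone filter. Hence
$$\inf_{\lambda\in\Lambda_{mon}}R_\varepsilon(\lambda,\theta)\ge r_\varepsilon^L(a,\kappa I)\sim\kappa^sr_\varepsilon(a,M).$$
The monotone oracle thus loses the factor $\kappa^s$, which can be arbitrarily large.

*Remark 4.* Condition (A2) excludes $a_k=\exp(\alpha k^r)$ with $r\ge1$. For these sequences and $b_k\sim b_*k^{-\beta}$, the minimax risk is asymptotically independent of the radius [Cavalier and Tsybakov (2002, Theorem 4)]. Since $\Theta(a,I/\kappa)\subset\Theta(a,M)\subset\Theta(a,\kappa I)$, Theorem 2(i) then covers every $M$.

*Remark 5.* We do not claim that either exponent in (1.3) is optimal.

## 5. Examples

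### 5.1. Deconvolution with spatially varying smoothness

Let $A$ be circular convolution on $L_2[0,1]$, and let $\{\phi_k\}$ be the trigonometric basis, with $\phi_k$ of frequency $\lfloor k/2\rfloor$. Then $b_k$ is the modulus of the Fourier coefficient of the kernel at that frequency. Suppose that $b_k>0$ and $b_k\sim b_*k^{-\beta}$.

For $\alpha>0$ and a measurable function $h$ bounded away from $0$ and $\infty$, consider the periodic class
$$\mathcal W(\alpha,h)=\Big\{f:\int_0^1\frac{\big((1-d^2/dt^2)^{\alpha/2}f\big)^2(t)}{h(t)}\,dt\le1\Big\}.$$
Its members may be rougher where $h$ is large. It equals $\Theta(a,M^h)$, where $a_k=(1+4\pi^2\lfloor k/2\rfloor^2)^{\alpha/2}$ and $M^h$ is multiplication by $h$.

**Theorem 4.** *There is an estimator $\tilde f$, depending on neither $\alpha$ nor $h$, such that for every $\alpha>0$ and every such $h$,*
$$\sup_{f\in\mathcal W(\alpha,h)}\mathbf E_f\|\tilde f-f\|^2\sim r_\varepsilon(a,M^h)\sim C^*\Big(\varepsilon^2\int_0^1h(t)^{\frac{2\beta+1}{2\alpha}}dt\Big)^{1-s},$$
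*where $s=(2\beta+1)/(2\alpha+2\beta+1)$ and*
$$C^*=\frac1{2\beta+1}\Big(\frac{2\alpha+2\beta+1}{\pi^{2\alpha}}\Big)^{s}\Big(\frac{\alpha b_*^{-2}}{\alpha+2\beta+1}\Big)^{1-s}.$$
*No estimator is sharp uniformly over all $h$ with values in $[1/2,2]$, even if $\alpha$ is known.*

*Proof.* Let $Z(t)=(\sum_{k\le n}g_k\phi_k(t))^2-\sum_{k\le n}\phi_k^2(t)$. Then
$$(M^h_ng,g)-\operatorname{tr}M_n^h=\int hZ,\qquad \mathbf EZ(t)=0,\qquad \mathbf EZ^2(t)\le8n^2 .$$
By the Cauchy–Schwarz inequality, a family of weights contained in an $L_2$-ball of radius $\eta$ has $w\le3\eta$. Since $L_2$ is separable, the argument of Corollary 3 gives the first equivalence.

The family of all weights with values in $[1/2,2]$ is star-shaped, and for it
$$W(\mathcal M_n)=\int\mathbf E\big(2Z_+-\tfrac12Z_-\big)=\tfrac32\,n\,\mathbf E(g_1^2-1)_+ .$$
Theorem 3 gives the last assertion. The constant is computed in the Appendix. $\square$

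For Pinsker-type bounds in spatially inhomogeneous direct models, see Golubev and Nussbaum (1990) and Delattre and Hoffmann (2001).

### 5.2. Elliptic problems on manifolds

Work in the real $L_2$ space of a compact Riemannian manifold of dimension $d$ without boundary. Let $A$ be an injective classical elliptic pseudodifferential operator of order $-\beta_0<0$.

**Theorem 5.** *One estimator, depending only on $A$ and $\varepsilon$, is asymptotically minimax with the exact constant on every class $\{f:(Lf,f)\le1\}$, where $L$ is any positive definite classical elliptic pseudodifferential operator of positive order.*

No commutation between $L$ and $A$ is assumed. The classes include the Sobolev balls of all positive orders for all smooth Riemannian metrics.

*Proof.* We use three standard facts [Seeley (1967), Shubin (2001)].

1. Real powers of a positive definite classical elliptic operator of positive order are classical and elliptic.
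2. By Weyl's law, the decreasingly ordered singular values of $A$ satisfy $b_k\asymp k^{-\beta_0/d}$.
3. The norm modulo compact operators of a classical operator of order zero is the supremum norm of its principal symbol on the cosphere bundle.

Let $L$ have order $2\alpha_0$, and put $D_a=(A^*A)^{-\alpha_0/(2\beta_0)}$. By the second fact, (B) and (A3) hold. The class equals $\Theta(a,M)$ with $M=D_aL^{-1}D_a$. By the first fact, $M$ and $M^{-1}$ are classical of order zero, and hence bounded. The compact operators and the continuous symbols form separable spaces, so by the third fact the set of all such $M$ is separable in norm. Apply Corollary 3. $\square$

## 6. Proofs

Lemmas 2–5 are in the Appendix.

**Proof of Theorem 1.** Let $n_0=N_\varepsilon(1)$. The set $\Theta(a,M)$ contains the ball of $\mathbb R^{n_0}$ with squared radius $n_0v_{n_0}/\kappa$. The prior $\mathcal N(0,v_{n_0}I/(2\kappa))$ gives this ball probability tending to one. By (2.1), its Bayes risk is at least $cn_0v_{n_0}$. Lemma 3 yields $r\ge cn_0v_{n_0}$.

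The sequence $a_n^2nv_n$ exceeds $1$ at $n_0+1$ and is at most $T$ at $N$. By (A1), $N\le Cn_0T^{1/(2\alpha+2\beta+1)}$. Thus
$$Nv_N\le CT^sr,\qquad a_{N+1}^{-2}<(N+1)v_{N+1}/T\le CT^{s-1}r.\tag{6.1}$$
The estimator $H(a,M_N)P_N\bar y$ has risk at most $\rho(a,M_N)+\kappa a_{N+1}^{-2}$ on $\Theta(a,M)$. It remains to prove the last inequality in (2.7).

Let $K=D_a^{-1}M_N^{1/2}$, and let $S$ attain (2.4). Put $m=NT^{-(1+s)/2}$, which tends to infinity. Obtain $S'$ from $S$ by replacing the eigenvalues larger than $1/m$ by zero. There are at most $m$ of them, so by (2.6) and (6.1),
$$\mathcal B(KS'K^T)\ge\rho(a,M_N)-CT^{(s-1)/2}r.\tag{6.2}$$

Let $u\sim\mathcal N(0,S'')$ with $S''=(1-m^{-1/4})S'$. Since $\operatorname{Var}\|u\|^2\le2/m$, we have $\mathbf P(\|u\|>1)\le2m^{-1/2}$. The map $O=M^{1/2}M_N^{-1/2}:\mathbb R^N\to\ell_2$ is an isometry. Take as prior the law of $\theta=D_a^{-1}M^{1/2}Ou$. Then $\theta\in\Theta(a,M)$ when $\|u\|\le1$, and $P_N\theta=Ku$.

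The observations with $k>N$ carry some information about $u$. Their information matrix $\mathcal I$ satisfies, by (2.1) and (6.1),
$$\|\mathcal I\|\le\kappa\sup_{k>N}(a_k\sigma_k)^{-2}\le CN/T .$$
Given these observations, $u$ is Gaussian with covariance
$$S''^{1/2}\big(I+S''^{1/2}\mathcal IS''^{1/2}\big)^{-1}S''^{1/2}\succeq\frac{S''}{1+CN/(Tm)}=\frac{S''}{1+CT^{(s-1)/2}} .$$
By (2.6), the Bayes risk given all the data is at least $(1-m^{-1/4})(1+CT^{(s-1)/2})^{-1}\mathcal B(KS'K^T)$. By Lemma 3, $r$ is at least $1-o(1)$ times this quantity, uniformly in $M$. Together with (6.1) and (6.2), this proves (2.7). $\square$

**Proof of Lemma 1.** Since $\rho\le Nv_N$, we may assume $\delta\le1$. The matrix $G=U^{1/2}V^{-1}U^{1/2}$ satisfies $\|G-I\|_2\le\kappa^2\delta^2\sqrt N$. At most $\kappa^4\delta^2N$ of its eigenvalues exceed $1+\delta$. Let $\Pi$ project onto the span of the other eigenvectors.

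Let $S$ attain (2.4) for $U$, with $K=D_a^{-1}U^{1/2}$. Then $\operatorname{rank}(S-\Pi S\Pi)\le2\kappa^4\delta^2N$. Moreover,
$$K\Pi S\Pi K^T=D_a^{-1}V^{1/2}S'V^{1/2}D_a^{-1},\qquad S'\succeq0,\quad \operatorname{tr}S'=\operatorname{tr}(\Pi G\Pi S)\le1+\delta .$$
By (2.4) and (2.6), $\rho(a,U)\le(1+\delta)\rho(a,V)+2\kappa^4\delta^2Nv_N$. Use $\rho(a,V)\le Nv_N$, and then exchange $U$ and $V$. $\square$

**Proof of Proposition 1.** Fix $l$ and write $N,H,\gamma,v$ for $N_l,H_l,\gamma_l,v_{N_l}$. Let $\zeta=(\sigma_k\xi_k)$ and $d=\mathbf E_\theta\hat\theta_l-P_N\theta$. Expanding the square gives
$$\|\hat\theta_l-\theta\|^2=\|\theta\|^2+\mathcal J_l-\mathrm{pen}_l+2(P_N\theta,\zeta)+Z_l,\tag{6.3}$$
where $Z_l=2(d,\zeta)+2\{(HP_N\zeta,\zeta)-\operatorname{tr}(H\Sigma)\}$ has mean zero.

By (3.1), $\|\Sigma^{1/2}H\Sigma^{1/2}\|\le v$. Since $\hat\theta_l-P_N\bar y=d+(H-I)P_N\zeta$, we also have
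$$\|d\|^2\le2\|\hat\theta_l-P_N\bar y\|^2+8v\|P_N\xi\|^2 .$$
By the Gaussian tail bound and Lemma 2, the following hold together with probability at least $1-3e^{-t}$:
$$2(d,\zeta)\le2\|d\|\sqrt{2vt}\le\gamma\|d\|^2/2+4vt/\gamma,$$
$$(HP_N\zeta,\zeta)-\operatorname{tr}(H\Sigma)\le2v(\sqrt{Nt}+t),\qquad \|P_N\xi\|^2\le2N+3t .$$
On this event,
$$Z_l\le\gamma\|\hat\theta_l-P_N\bar y\|^2+10\gamma Nv+22vt/\gamma .$$
Put $Z^*=\sup_l(Z_l-\mathrm{pen}_l+\gamma_lN_lv_{N_l})_+$. Take $t=2\gamma^2N+u$, integrate over $u>0$, and use (3.2):
$$\mathbf EZ^*\le\sum_l66\,v_{N_l}\gamma_l^{-1}e^{-2\gamma_l^2N_l}\le132\sum_Nv_NN^{9/4}e^{-\sqrt N}\le C\varepsilon^2 .$$

By (6.3), $\mathcal J_l\ge N^{3/4}v_N-2(P_N\theta,\zeta)-\|\theta\|^2-Z^*$. Almost surely, $(P_N\theta,\zeta)=O(\sqrt{v_N\log N})$. There are finitely many rules of each dimension, so the minimum is attained.

Let $\hat N$ be the dimension of the selected rule. Comparing (6.3) for that rule and for the fixed $l$, we get
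$$\|\tilde\theta-\theta\|^2+\hat N^{3/4}v_{\hat N}\le\|\hat\theta_l-\theta\|^2+\mathrm{pen}_l-Z_l+Z^*+2((P_{\hat N}-P_N)\theta,\zeta).\tag{6.4}$$
For each $n$ there is a standard normal variable $g_n$ such that
$$|((P_n-P_N)\theta,\zeta)|\le\|(P_n-P_N)\theta\|\,v_{\max(n,N)}^{1/2}\,|g_n| .$$
Let $R=\mathbf E_\theta\|\hat\theta_l-\theta\|^2$.

If $\hat N=n>N$, then $\|(P_n-P_N)\theta\|^2\le R$. The last term of (6.4) is then at most $n^{3/4}v_n+Rn^{-3/4}g_n^2$, and
$$\mathbf E\sup_{n>N}n^{-3/4}g_n^2\le\Big(3\sum_{n>N}n^{-3/2}\Big)^{1/2}\le\sqrt6\,\gamma .$$

If $\hat N=n<N$, then $\|(P_n-P_N)\theta\|\le\|\tilde\theta-\theta\|$. The last term is then at most $\frac\gamma2\|\tilde\theta-\theta\|^2+2vg_n^2/\gamma$, and
$$\mathbf E\max_{n<N}g_n^2\le\sqrt{3N}\le\sqrt3\,\gamma^2N .$$

Finally, $\mathbf E\,\mathrm{pen}_l\le\gamma(R+59Nv)$. So (6.4) yields
$$(1-\gamma/2)\,\mathbf E_\theta\|\tilde\theta-\theta\|^2\le(1+3.5\gamma)R+63\gamma Nv+C\varepsilon^2 .$$
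Since $(1-\gamma/2)^{-1}\le1+\gamma$, the result follows. $\square$

**Proof of Proposition 2.** We observe a random point of the set to be covered through a weak Gaussian channel. This is the information-theoretic form of stochastic localization [Eldan (2013), El Alaoui and Montanari (2022)]. The choice of a time at which the posterior is nearly stationary is a familiar device from pinning arguments [Montanari (2008)].

*Step 1: reduction to one neighbourhood.* Take a maximal subset of $\mathcal U$ whose points are at least $\delta^2\sqrt N$ apart in $\|\cdot\|_2$. By (3.3) and Lemma 5 with $\eta=\delta^4$, it has at most $e^{\delta^4N}$ elements when $N$ is large. Fix one of them, $V$, and put
$$\mathcal U'=\{V^{-1/2}UV^{-1/2}:U\in\mathcal U,\ \|U-V\|_2\le\delta^2\sqrt N\},$$
$$\mathcal X=\{x:xx^T\preceq U'\text{ for some }U'\in\mathcal U'\}.$$
The condition $\|U^{-1/2}x\|\le1$ is equivalent to $xx^T\preceq U$. So it suffices to cover $\mathcal X$ by few Euclidean balls of radius $1+6\kappa^4\delta$, and to map their centres back by $V^{1/2}$.

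Points of $\mathcal X$ have norm at most $\kappa$. Let $\mathcal X_0\subset\mathcal X$ be a $\delta$-net with at most $(3\kappa/\delta)^N$ points. For each $x\in\mathcal X_0$ fix $\Delta_x$ such that $xx^T\preceq I+\Delta_x\in\mathcal U'$. With $\tau=\delta^4N$, we have
$$\|\Delta_x\|\le\kappa^2,\qquad\|\Delta_x\|_2^2\le\kappa^2\tau,\qquad W(\mathcal U')\le\kappa W(\mathcal U)\le\delta\tau.\tag{6.5}$$
The last bound uses Lemma 4.

*Step 2: a weak observation locates $x$ within distance nearly one.* Let $x$ have any distribution $\pi$ on $\mathcal X_0$. Let $Y_t=tx+B_t$, where $B$ is an independent standard Brownian motion in $\mathbb R^N$. Put
$$\hat x_t=\mathbf E(x\mid Y_{t'},\,t'\le t),\qquad e(t)=\mathbf E\|x-\hat x_t\|^2 .$$
By sufficiency, $\hat x_t$ is a function of $Y_t$. The function $e$ is non-increasing and at most $\kappa^2$. We claim that
$$e(\delta^2N)\le1+5\kappa^4\delta.\tag{6.6}$$

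Divide $[0,\delta^2N]$ into $\delta^{-2}$ intervals of length $\tau$. One of them, $[t,t+\tau]$, satisfies $e(t)-e(t+\tau)\le\kappa^2\delta^2$. The innovation process $\bar B_t=Y_t-\int_0^t\hat x_{t'}dt'$ is a standard Brownian motion [Liptser and Shiryaev (2001, Theorem 7.12)]. Set
$$u=x-\hat x_t,\qquad g=\frac{B_{t+\tau}-B_t}\tau,\qquad\bar g=\frac{\bar B_{t+\tau}-\bar B_t}\tau,\qquad d=\frac1\tau\int_t^{t+\tau}(\hat x_{t'}-\hat x_t)\,dt' .$$
Then $\bar g=g+u-d$. Both $g$ and $\bar g$ have law $\mathcal N(0,I/\tau)$, and $g$ is independent of $(x,u)$. Since $\hat x$ is a martingale, $\mathbf E\|d\|^2\le e(t)-e(t+\tau)\le\kappa^2\delta^2$.

Write $\Delta=\Delta_x$. By independence and (6.5),
$$\mathbf E(\Delta(g+u),g+u)=\tau^{-1}\mathbf E\operatorname{tr}\Delta+\mathbf E(\Delta u,u),\qquad\mathbf E\|\Delta(g+u)\|^2\le\kappa^2+\kappa^6 .$$
The vector $\bar g$ may depend on $\Delta$. But it is Gaussian and $\mathbf E\|\bar g\|^2=N/\tau$, so the definition of $W$ gives
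$$\mathbf E(\Delta\bar g,\bar g)\le\tau^{-1}\{\mathbf E\operatorname{tr}\Delta+W(\mathcal U')\}.$$
The two quadratic forms are related by
$$(\Delta(g+u),g+u)=(\Delta\bar g,\bar g)+2(\Delta(g+u),d)-(\Delta d,d).$$
Taking expectations and using the Cauchy–Schwarz inequality, we obtain
$$\mathbf E(\Delta u,u)\le\delta+2\sqrt2\,\kappa^4\delta+\kappa^4\delta^2\le5\kappa^4\delta .$$

On the other hand, $\Delta\succeq xx^T-I$, and $\mathbf E(x,u)=e(t)$ because $\mathbf E(\hat x_t,u)=0$. Hence
$$\mathbf E(\Delta u,u)\ge\mathbf E(x,u)^2-e(t)\ge e(t)^2-e(t).$$
It follows that $e(t)\le1+5\kappa^4\delta$, which proves (6.6).

*Step 3: one ball has non-negligible mass.* Let $t_*=\delta^2N$. By (6.6) and Markov's inequality, the event
$$\Omega=\{\|x-\hat x_{t_*}(Y_{t_*})\|\le1+5\kappa^4\delta\}$$
has probability at least $\delta/2$. Let $\mathbf P_0$ be the law under which $x\sim\pi$ and $Y_{t_*}\sim\mathcal N(0,t_*I)$ are independent. The density of the true law of $(x,Y_{t_*})$ with respect to $\mathbf P_0$ has second moment $\mathbf Ee^{t_*\|x\|^2}\le e^{\kappa^2\delta^2N}$. By the Cauchy–Schwarz inequality,
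$$\mathbf P_0(\Omega)\ge p:=\tfrac14\delta^2e^{-\kappa^2\delta^2N}.$$
By Fubini's theorem, some ball of radius $1+5\kappa^4\delta$ has $\pi$-measure at least $p$.

*Step 4: covering.* Apply Step 3 repeatedly, each time with $\pi$ uniform on the points of $\mathcal X_0$ not yet covered. Each new ball removes at least a fraction $p$ of them. So $\mathcal X_0$ is covered by at most $1+p^{-1}N\log(3\kappa/\delta)$ balls. Enlarging the radii by $\delta$ covers $\mathcal X$. Multiplying by the $e^{\delta^4N}$ choices of $V$ gives at most $e^{4\kappa^2\delta^2N}$ pairs when $N$ is large. $\square$

**Proof of Corollary 1.** For $\lambda\in\Lambda_{mon}$ put $\lambda'_k=\min(1,\lfloor(m+1)\lambda_k\rfloor/m)$, where $\lfloor\cdot\rfloor$ is the usual integer part. Then
$$\lambda'_k\le(1+1/m)\lambda_k,\qquad 1-\lambda_k'\le(1+1/m)(1-\lambda_k),$$
so $R_\varepsilon(\lambda',\theta)\le(1+1/m)^2R_\varepsilon(\lambda,\theta)$.

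Let $n$ be the number of non-zero $\lambda_k'$, and let $N=\max(n,16m^{12})$. Then $\lambda'$ belongs to a group (L1) of dimension $N$, with $\gamma\le m^{-3}$. If $N=n$, then (2.1) gives $Nv_N\le Cm^2R_\varepsilon(\lambda',\theta)$. Otherwise $\gamma Nv_N\le Cm^{24\beta+9}\varepsilon^2$. In both cases Proposition 1 gives the result. $\square$

**Proof of Theorem 3.** We may assume $w=w(\mathcal M)>0$. Note that $w\le\kappa$. We draw the signal from a rescaled Pinsker prior and then choose the ellipsoid as a function of the signal.

Let $n\to\infty$ along a sequence with $W(\mathcal M_n)\ge wn/2$. Put $\mu=1/(2a_n)$ and $\lambda_k=(1-\mu a_k)_+$, and define $\varepsilon$ by the second equation in (2.2). Let
$$q_k=\sigma_k^2a_k\lambda_k/\mu,\qquad r_0=\sum_k\sigma_k^2\lambda_k,\qquad N=\max\{k:\mu a_k\le2\}.$$
Then $\sum q_k=1$, and $\lambda_k\ge1/2$ for $k\le n$. By (A3) and (B), we have $N\le Cn$ and $\varepsilon^2\asymp n^{-2\alpha-2\beta-1}$. Consequently,
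$$\mu^2\le r_0\le C\mu^2,\qquad\sum_{k\le N}a_k^2\sigma_k^2\le C,\qquad\max_kq_k\le\frac Cn,\qquad q_k\ge\frac cn\Big(\frac kn\Big)^{\alpha+2\beta}\ \ (k\le n).\tag{6.7}$$
For $\Delta\in\mathcal M-I$ write $\varphi(\Delta)=\sum_kq_k\Delta_{kk}\in[-\kappa,\kappa]$. Let $t\in(0,1/(2\kappa))$ be a small number, independent of $n$, to be chosen later. By star-shapedness, $I+t\Delta\in\mathcal M$.

*Step 1: the risk when the ellipsoid is known.* We show that
$$r_\varepsilon(a,I+t\Delta)\le r_0+\mu^2\{t\varphi(\Delta)+Ct^2\}.\tag{6.8}$$
Let $P=P_N$, $F=\operatorname{diag}\big(\min(1,(\mu a_k)^{-1})\big)$ and $\Gamma=(2I-P)\Delta P$. Consider the linear estimator $H\bar y$ with
$$H=\operatorname{diag}(\lambda_k)+\tfrac12t\mu F\Gamma D_a .$$
Only the first $N$ columns of $H$ are non-zero, and $(I-H)D_a^{-1}=\mu F(I-t\Gamma/2)$.

Since $\Gamma+\Gamma^T=2\Delta-2(I-P)\Delta(I-P)$, the maximal squared bias on $\Theta(a,I+t\Delta)$ is
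$$\mu^2\big\|F(I-\tfrac t2\Gamma)(I+t\Delta)(I-\tfrac t2\Gamma)^TF\big\|\le\mu^2\big\|F\{I+t(I-P)\Delta(I-P)\}F\big\|+Ct^2\mu^2 .$$
The operator on the right is block diagonal. Its norm is at most $1$, because $F_{kk}\le1/2$ for $k>N$.

For the variance, note that $F_{kk}=1$ and $\Gamma_{kk}=\Delta_{kk}$ whenever $\lambda_k>0$. Hence
$$\|H\Sigma^{1/2}\|_2^2\le\sum_k\sigma_k^2\lambda_k^2+t\mu^2\varphi(\Delta)+Ct^2\mu^2\sum_{k\le N}a_k^2\sigma_k^2 .$$
Now (6.8) follows from (2.3) and (6.7).

*Step 2: choosing the ellipsoid after the signal.* Let $x$ have independent coordinates $x_k\sim\mathcal N(0,q_k)$. Put $\eta=(w/8\kappa)^2$, and let $\Pi$ project onto the coordinates $\eta n<k\le n$. For $g\sim\mathcal N(0,I_n)$,
$$(M_ng,g)-(M_n\Pi g,\Pi g)\le2\kappa\|g\|\,\|g-\Pi g\|,\qquad \operatorname{tr}M_n\ge\operatorname{tr}(\Pi M_n\Pi).$$
Therefore $W(\Pi\mathcal M_n\Pi)\ge wn/2-2\kappa\sqrt\eta\,n=wn/4$.

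Write $Q=\operatorname{diag}(q_k)_{k\le N}$. Since $\mathbf E\|x\|^2=1$, Lemma 4 and (6.7) give
$$\mathbf E\sup_\Delta\{(\Delta x,x)-\varphi(\Delta)\}=W(Q^{1/2}\mathcal M_NQ^{1/2})\ge\frac{wn}4\min_{\eta n<k\le n}q_k\ge\omega:=c\,w^{2\alpha+4\beta+1}.$$

Split $\mathcal M-I$ into at most $\lceil\sqrt n\rceil$ non-empty classes, on each of which $\varphi$ varies by at most $2\kappa/\sqrt n$. Let $f_i$ be the supremum of $(\Delta x,x)-\varphi(\Delta)$ over class $i$. As a function of the standardized coordinates of $x$, it is locally Lipschitz, with squared gradient at most $4\kappa^2\|x\|^2\max_kq_k$. The Gaussian Poincaré inequality gives $\operatorname{Var}f_i\le C/n$. Hence
$$\omega\le\mathbf E\max_if_i\le\max_i\mathbf Ef_i+\Big(\sum_i\operatorname{Var}f_i\Big)^{1/2}\le\max_i\mathbf Ef_i+Cn^{-1/4}.$$

Fix a class $i$ that maximizes $\mathbf Ef_i$, and let $\varphi_0$ be a value of $\varphi$ on it. By Chebyshev's inequality, the event
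$$\Omega=\{f_i>3\omega/4,\ \|x\|^2\le1+t^2\}$$
has probability tending to one. On $\Omega$, for large $n$, some $\Delta$ in the class satisfies $(\Delta x,x)\ge\varphi_0+\omega/2$. Since $(I+t\Delta)^{-1}\preceq I-t\Delta+2\kappa^2t^2I$, this $\Delta$ satisfies
$$((I+t\Delta)^{-1}x,x)\le1-u,\qquad u:=t(\varphi_0+\omega/2)-Ct^2 .\tag{6.9}$$
The number $u$ is not random, and $|u|\le1/2$ for small $t$.

*Step 3: the Bayes bound.* Take as prior the law of $\theta=(1-u)^{-1/2}D_a^{-1}x$. This vector is finitely supported. Its Bayes risk is
$$\sum_k\frac{\sigma_k^2\lambda_k}{1-u(1-\lambda_k)}\ge\sum_k\sigma_k^2\lambda_k\{1+u(1-\lambda_k)\}=r_0+u\mu^2 .$$
By (6.9), on $\Omega$ we have $\theta\in\Theta(a,I+t\Delta)$ for some $\Delta$ with $|\varphi(\Delta)-\varphi_0|\le2\kappa/\sqrt n$. Lemma 3 and (6.8) now give, for every estimator,
$$\sup_{M\in\mathcal M}\mathcal R_\varepsilon(\hat\theta;a,M)\ge(1-o(1))\,\frac{r_0+\mu^2(t\varphi_0+t\omega/2-Ct^2)}{r_0+\mu^2(t\varphi_0+Ct^2+o(1))} .$$
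Take $t$ to be a small constant multiple of $\omega$. By (6.7), the right-hand side is at least $1+c\omega^2-o(1)$. $\square$

## Appendix

**Lemma 2.** *Let $F$ be a symmetric matrix, $g$ a standard normal vector and $t>0$. Then*
$$\mathbf P\big((Fg,g)-\operatorname{tr}F>2\|F\|_2\sqrt t+2\|F\|t\big)\le e^{-t}.$$
*If $F\succeq0$, then also $\mathbf P\big((Fg,g)-\operatorname{tr}F<-2\|F\|_2\sqrt t\big)\le e^{-t}$.*

For $F\succeq0$ this is Lemma 1 of Laurent and Massart (2000). Their Chernoff argument also covers eigenvalues of both signs, because $\log\mathbf Ee^{u(g_1^2-1)}\le u^2/(1-2u_+)$ for all $u<1/2$.

**Lemma 3.** *In model (1.1), let $\theta$ have a Gaussian prior on a finite-dimensional subspace of $\ell_2$, with Bayes risk $\mathcal B$. For every estimator and every event $\Omega$,*
$$\mathbf E\big(\|\hat\theta-\theta\|^2\mathbf 1_\Omega\big)\ge\big(1-\sqrt{3\mathbf P(\Omega^c)}\big)\mathcal B .$$

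*Proof.* Given $\bar y$, the vector $Z=\hat\theta-\theta$ is Gaussian, and its covariance has trace $\mathcal B$. Every Gaussian vector, centred or not, satisfies $\mathbf E\|Z\|^4\le3(\mathbf E\|Z\|^2)^2$. Indeed, this holds for each coordinate, and Minkowski's inequality extends it to the sum. The Cauchy–Schwarz inequality on $\Omega^c$ then gives
$$\mathbf E(\|Z\|^2\mathbf 1_\Omega\mid\bar y)\ge\big(1-\sqrt{3\mathbf P(\Omega^c\mid\bar y)}\big)_+\,\mathcal B .$$
Take expectations and apply Jensen's inequality. $\square$

**Lemma 4.** *For any matrix $G$ of compatible size, $W(G\,\mathcal UG^T)\le\|G\|^2W(\mathcal U)$.*

*Proof.* By homogeneity, assume $\|G\|=1$. Write $g=G^Tg'+g''$, where $g'$ is standard normal and $g''\sim\mathcal N(0,I-G^TG)$ is independent of it. Then
$$\mathbf E\{(Ug,g)-\operatorname{tr}U\mid g'\}=(GUG^Tg',g')-\operatorname{tr}(GUG^T).$$
Apply Jensen's inequality to the supremum. $\square$

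The next lemma is a one-sided version of the Sudakov-type minoration for Gaussian chaos of Talagrand (1992). For an operator norm minoration, whose proof also uses an auxiliary Gaussian experiment, see Bednorz, Martynek and Meller (2026). Since $W$ can be much smaller than the two-sided supremum (Remark 2), we give a direct proof. It uses integration by parts under a Gibbs measure, as in spin glass theory.

**Lemma 5.** *Let $0<\eta\le1$. Let $U_1,\dots,U_L\in\mathcal S_\kappa$ be $N\times N$ matrices with $L\ge e^{\eta N}$ and $\|U_i-U_j\|_2^2\ge\eta N$ for $i\ne j$. If $N$ is large enough in terms of $\kappa$ and $\eta$, then*
$$W(\{U_1,\dots,U_L\})\ge\eta^2N/(400\kappa^3).$$

*Proof.* Put $\chi_i=(U_ig,g)-\operatorname{tr}U_i$, $t=\eta/(100\kappa^3)$ and $p_i=e^{t\chi_i}/\sum_je^{t\chi_j}$. Then $\nabla p_i=2tp_i(U_ig-\sum_jp_jU_jg)$. Gaussian integration by parts gives
$$W\ge\mathbf E\sum_ip_i\chi_i=\mathbf E\sum_i(U_ig,\nabla p_i)=t\,\mathbf E\sum_{i,j}p_ip_j\|(U_i-U_j)g\|^2.\tag{A.1}$$

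On the event $\{\|g\|^2\le2N\}$ we have $-\kappa N\le\chi_i\le2\kappa N$, and so $p_i\le e^{3t\kappa N}/L$.

For $i\ne j$, the matrix $F=(U_i-U_j)^2$ satisfies $\operatorname{tr}F\ge\eta N$ and $\|F\|_2^2\le\kappa^2\operatorname{tr}F$. By Lemma 2, the event $\Omega_{ij}=\{\|(U_i-U_j)g\|^2<\eta N/2\}$ has probability at most $e^{-\eta N/(16\kappa^2)}$. Including the terms with $i=j$, we get
$$\mathbf E\sum_{i,j}p_ip_j\mathbf 1_{\Omega_{ij}}\le\mathbf P(\|g\|^2>2N)+e^{6t\kappa N}\big(e^{-\eta N}+e^{-\eta N/(16\kappa^2)}\big).$$
Since $6t\kappa<\eta/(16\kappa^2)$, this is at most $1/2$ for large $N$. Then (A.1) gives $W\ge t\eta N/4$. $\square$

**Proof of Corollary 4.** Let $\mathcal D^k$ be the family of diagonal operators with entries in $[1,2]$ whose first $k$ entries equal $1$. It is star-shaped, and $w(\mathcal D^k)=\mathbf E(g_1^2-1)_+$ for every $k$.

Start with $k_1=0$. Given $k_i$, Theorem 3 provides an arbitrarily small $\varepsilon_i$, an operator $M^{(i)}\in\mathcal D^{k_i}$ and a finitely supported $\theta^{(i)}\in\Theta(a,M^{(i)})$ such that the risk of $\hat\theta_{\varepsilon_i}$ at $\theta^{(i)}$ is at least $(1+c)\,r_{\varepsilon_i}(a,M^{(i)})$. Here $c$ does not depend on $i$. Take $\varepsilon_i<1/i$ so small that (2.7) holds with $T=i$ and $\kappa=2$, and that $N_i=N_{\varepsilon_i}(i)\ge i^8(k_i+1)$. Choose $k_{i+1}\ge N_i$ beyond the support of $\theta^{(i)}$.

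Let $M$ agree with $M^{(i)}$ on the indices $k_i<k\le k_{i+1}$, for every $i$. The first $k_{i+1}$ entries of $M$ dominate those of $M^{(i)}$, so $\theta^{(i)}\in\Theta(a,M)$. Also $\|M_{N_i}-M^{(i)}_{N_i}\|_2^2\le k_i\le i^{-8}N_i$. Lemma 1 with $\delta=i^{-2}$ and (2.7) give $r_{\varepsilon_i}(a,M)/r_{\varepsilon_i}(a,M^{(i)})\to1$. Hence $\limsup_\varepsilon\mathcal R_\varepsilon(\hat\theta;a,M)\ge1+c$. $\square$

**The constant in Theorem 4.** In the basis of complex exponentials, $M^h$ has entries $\hat h(j-j')$. Fix an integer $\ell$. Partition the frequencies into $\{0\}$, the sets $\{(i-1)\ell+1,\dots,i\ell\}$ for $i\ge1$, and the negatives of these sets. Obtain $M'$ by deleting the entries of $M^h$ that join different sets. Then $M'$ is a real operator, it lies in the same $\mathcal S_\kappa$ as $M^h$, and
$$\limsup_nn^{-1}\|M^h_n-M'_n\|_2^2\le\sum_j\min(1,|j|/\ell)\,|\hat h(j)|^2 .$$
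The right-hand side tends to zero as $\ell\to\infty$. By (2.8), it suffices to find the asymptotics for $M'$ and then let $\ell\to\infty$.

In the real basis, $M'$ is block diagonal. Apart from the constant term, each block has size $2\ell$. Its eigenvalues are those of the Toeplitz matrix $\mathcal T_\ell=(\hat h(j-j'))_{1\le j,j'\le\ell}$, each taken twice.

Replace $a_k$ and $b_k$ by their values $a'_k$ and $b'_k$ at the first index of the block. Then $a'_k/a_k\to1$ and $b'_k/b_k\to1$. Neither replacement changes the asymptotics of the minimax risk:

- For $a$, we have $\Theta(a,M')=\Theta(a',EM'E)$ with $E=D_{a'}D_a^{-1}$. The difference $EM'E-M'$ is compact, so (2.8) applies for every $\delta$.
- For $b$, (2.5) shows that each coordinate contributes at most $v_N$ to $\operatorname{tr}(H\Sigma H^T)$. So $\rho$ changes by $o(Nv_N)$, and Theorem 1 applies.

Now rotate each block to make $M'$ diagonal. This leaves the noise and the loss unchanged. We obtain a diagonal ellipsoid with coefficients $a'_k\nu_k^{-1/2}$, where $\nu_k$ runs periodically through the eigenvalues of $\mathcal T_\ell$ for $k\ge2$. By Theorem 1, its minimax risk is asymptotically given by (2.3).

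Put $p=(2\beta+1)/(2\alpha)$. Riemann sums over each residue class give, as $u\to0$,
$$\sum_k(b_k')^{-2}\big(1-ua'_k\nu_k^{-1/2}\big)_+^2\sim\frac{\operatorname{tr}\mathcal T_\ell^{\,p}}{\ell}\cdot\frac{u^{-2p}}{b_*^2\,\pi^{2\beta+1}}\int_0^1x^{2\beta}(1-x^\alpha)^2dx .$$
Minimizing over $u$ in (2.3) yields
$$r_\varepsilon(a,M')\sim C^*\big(\varepsilon^2\ell^{-1}\operatorname{tr}\mathcal T_\ell^{\,p}\big)^{1-s}.$$
By Szegő's limit theorem [Grenander and Szegő (1958)], $\ell^{-1}\operatorname{tr}\mathcal T_\ell^{\,p}\to\int_0^1h^p$ as $\ell\to\infty$. This completes the proof. $\square$
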